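\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Span}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgd}{\mathrm{sgd}}

\title{On Early Stopping with Negative Weight Decay:\\ Full Batch Gradient Descent Dominates One-Pass SGD\\ for Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A basic question about implicit regularization is whether stochastic gradients give a statistical benefit that full batch training cannot reproduce. In linear regression, early stopped gradient descent is known to be polynomially worse than one-pass stochastic gradient descent (SGD) on some problems. In this paper, we show that one negative weight decay, computed from the Gram matrix, closes this gap for every covariance. For Gaussian and similarly concentrated features, we prove that the early stopped solution then equals the iterate of gradient descent on the population risk, plus an average of independent terms, plus a small remainder. This holds as long as an effective dimension $D$ is a small fraction of the sample size $n$. Using this expansion, we show that the risk of full batch gradient descent is at most $1+O((D/n)^{1/10})$ times that of SGD, for every signal, every choice of batch sizes, and every noise level including zero. We also prove that one optimally stopped run with a constant step size is within a constant factor of every stable SGD schedule. Without noise, this run is within a constant factor of the best vector in the span of a constant fraction of the data.
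\end{abstract}

\section{Introduction}

Gradient methods regularize a model in several ways at once: through the time at which training ends, through weight decay, and through the way in which the data are sampled. Sonthalia, Lok and Rebrova~\cite{slr} studied the first two together for least squares, with arbitrary learning rate schedules. Under a spherical prior on the signal, they found that early stopping adds nothing once the ridge parameter is tuned. They also suggested that combining the two might help, and proposed SGD as a subject for further study. For a general signal, this leads to three questions: (a) \emph{What does gradient descent estimate when early stopping and weight decay are combined?} (b) \emph{Can the combination do everything that SGD does?} (c) \emph{Can another gradient method do much better?}

Without weight decay, the answer to (b) is no. Early stopped gradient descent is within a constant factor of ridge regression with a non-negative penalty~\cite{akt, wu}, but Wu et al.~\cite{wu} showed that it is incomparable with one-pass SGD. In their example, its risk is $\Omega(n^{-0.2})$ at every stopping time, while the risk of SGD is $O(\log n/n)$. They obtain a comparison in the other direction for spectra that decay quickly and without gaps, up to a constant factor and for a bounded signal-to-noise ratio.

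The source of the difficulty is well understood. Many weak features together add a multiple of the identity to the Gram matrix, and so act as a ridge penalty that the user did not choose~\cite{bllt, kobak, tsigler}. This term comes from the interaction of each sample with itself, which never occurs during a single pass. A negative ridge parameter can offset it, and Zhao~\cite{zhao} showed that early stopping allows a more negative parameter than training to convergence does. What has been missing is a guarantee for arbitrary spectra that is precise enough to be compared with SGD on every problem.

In this paper, we give such a guarantee. We assume that the features are well concentrated, but we make no assumption on the spectrum, the signal, or the noise level. Specifically:
\begin{enumerate}
    \item \textbf{Equivalence to population gradient descent.}
    We give a formula for the weight decay under which every early stopped iterate equals the corresponding iterate of gradient descent on the population risk, plus an explicit average of independent terms, plus a small remainder (Theorem~\ref{thm:equivalence}). The range of stopping times covered cannot be substantially enlarged by any method that stays in the span of the data (Remark~\ref{rem:range}).

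    \item \textbf{Dominance over SGD with leading constant one.}
    For any batch sizes, with or without tail averaging, full batch gradient descent matches the risk of one-pass SGD up to a factor $1+O((D/n)^{1/10})$, where $D$ is the effective dimension of the SGD schedule (Theorem~\ref{thm:dominance}). The factor is uniform over signals and noise levels.

    \item \textbf{One run for all schedules.}
    One run with a constant step size and a fixed weight decay is, at its best stopping time, within a constant factor of every stable SGD schedule, with no restriction on $D$ (Theorem~\ref{thm:onerun}).

    \item \textbf{Optimality without noise.}
    For noiseless data, the same run is within a constant factor of the best vector in the span of $cn$ samples (Theorem~\ref{thm:span}). Wu et al.~\cite{wu} ask for optimal algorithms in this regime. Our result answers their question among methods that stay in the span of the data, up to constant factors in the risk and the sample size.
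\end{enumerate}

\subsection{Related works}

\paragraph{Risk comparisons.}
Classical analyses of early stopping give rates over smoothness classes~\cite{yao, rwy}. Comparisons on individual problems were made in~\cite{akt, wu}. Kim et al.~\cite{kim} show that principal component regression dominates all monotone spectral filters. They also note that every shrinkage filter retains the bias of the minimum norm interpolator, which is the bias behind the separation in~\cite{wu}. The comparisons with SGD in~\cite{wu} rest on risk bounds that are sharp up to constants~\cite{zou-benign, wu-last}. We use H\'ajek's projection inequality~\cite{hajek} instead, which loses no constant. The resulting statement is an analogue, for early stopped estimators, of the classical efficiency comparison between averaged SGD and least squares~\cite{polyak, frostig}.

\paragraph{Negative regularization.}
The optimal ridge parameter can be negative~\cite{kobak, tsigler}. The closest work to ours is by Zhao~\cite{zhao}, who proposed early stopped gradient descent with a negative shift that cancels the implicit penalty. For covariances consisting of a head that carries the signal and a tail of high effective rank, Zhao proves polynomial improvements over negative ridge regression and over positive shrinkage. Thus, the algorithm and this mechanism are not new here. Our contributions are the first order expansion for arbitrary spectra and schedules, and the comparisons that follow from it. Ranade and Sahai~\cite{ranade} relate one-pass SGD to negative ridge regression in a stylized model. Removing the diagonal of a Gram matrix serves a similar purpose in principal component analysis~\cite{abbe}.

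\paragraph{Exact risk formulas.}
Deterministic approximations for the risk of spectral filters are developed in~\cite{cheng}, and optimal filters in the proportional regime are studied in~\cite{lu}. Our formula is only valid to first order in $D/n$. In return, it involves only the population spectrum and the schedule, and it is an exact lower bound for SGD. Our proof linearizes a contour integral of the resolvent, which is a standard method in covariance estimation~\cite{kl}.

\subsection{Setup and preliminaries}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb{R}^p\times\mathbb{R}$ with $y=x^T\beta_*+\varepsilon$. We choose coordinates in which $\Sigma:=\E[xx^T]$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_p>0$. The excess risk and the expected excess risk of an estimator $\beta$ are
\[
    \mathcal{R}(\beta):=\|\beta-\beta_*\|_\Sigma^2
    \quad\text{and}\quad
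    R(\beta):=\E[\mathcal{R}(\beta)],
\]
where $\|v\|_\Sigma:=\|\Sigma^{1/2}v\|$ and the expectation is over both the features and the noise. The following two assumptions are in force throughout.

\begin{assumption}\label{as:noise}
$\E[\varepsilon\mid x]=0$ and $\E[\varepsilon^2\mid x]=\tau^2$ for some $\tau\ge0$.
\end{assumption}

\begin{assumption}\label{as:features}
The vector $z:=\Sigma^{-1/2}x$ is centered, and there is $\kappa\ge1$ such that:
\begin{enumerate}
    \item[(a)] $\E\exp\big(r(z^TAz-\Tr A)\big)\le\exp(\kappa^2r^2\|A\|_F^2)$ for all symmetric $A$ and all $|r|\le1/(\kappa\|A\|)$;
    \item[(b)] $\Prob(|z^Tv|\le a)\le\kappa a$ for all unit vectors $v$ and all $a>0$.
\end{enumerate}
\end{assumption}

Part (a) is the Hanson--Wright inequality. Both parts hold for Gaussian features, and more generally when $z$ has independent subgaussian coordinates with bounded densities~\cite{rv-hw, rv-sb}. We write $C,c,c_0,c_1,\dots$ for positive constants that depend only on $\kappa$. Unnumbered constants may change from line to line.

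Let $X$ and $Z=X\Sigma^{-1/2}$ have rows $x_i^T$ and $z_i^T$, and let $Y=(y_i)_{i\le n}$. Let $K:=n^{-1}XX^T$ be the Gram matrix, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$. We compare three iterations, all started at zero:
\begin{align}
    \beta_k&=\beta_{k-1}-\frac{\eta_k}{n}X^T(X\beta_{k-1}-Y)-\eta_k\mu\beta_{k-1}, \label{eq:gd}\\
    \beta^{\sgd}_k&=\beta^{\sgd}_{k-1}-\frac{\eta_k}{n_k}\sum_{i\in\mathcal{B}_k}x_i(x_i^T\beta^{\sgd}_{k-1}-y_i), \label{eq:sgd}\\
    \bar\beta_k&=\bar\beta_{k-1}-\eta_k\Sigma(\bar\beta_{k-1}-\beta_*). \label{eq:pop}
\end{align}
The first is full batch gradient descent with weight decay $\mu$, as in~\cite{slr}, except that $\mu$ may be negative. The second is one-pass SGD, where the batches $\mathcal{B}_k\subseteq\{1,\dots,n\}$ are fixed, disjoint, and of sizes $n_k\ge1$. The third is gradient descent on the population risk.

\begin{definition}\label{def:schedule}
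A \emph{schedule} consists of deterministic step sizes $\eta_1,\dots,\eta_T\in(0,1/\lambda_1]$ and weights $\pi_1,\dots,\pi_T\ge0$ that sum to one. Its \emph{budget} is $t:=\sum_{k\le T}\eta_k$, and we require that $\pi_k=0$ unless $\sum_{i\le k}\eta_i\ge t/2$. The outputs of the three iterations are
\[
    \hat\beta:=\sum_k\pi_k\beta_k,\qquad
    \hat\beta^{\sgd}:=\sum_k\pi_k\beta_k^{\sgd},\qquad
    \bar\beta:=\sum_k\pi_k\bar\beta_k.
\]
\end{definition}

The choice $\pi_T=1$ is ordinary early stopping, and the other choices cover tail averaging. Since the features may be unbounded, we add a stability safeguard to~\eqref{eq:gd}: if $\eta_k(\hat\lambda_1+\mu)>3/2$, then the $k$th step is carried out as the smallest number of equal substeps that satisfy this bound. In our results, the safeguard is used with probability at most $Ce^{-\sqrt n}$.

Finally, we define the \emph{effective dimension} and the \emph{residual level} at budget $t$ by
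\begin{equation}\label{eq:D}
    D(t):=\sum_{j=1}^p\min\{1,t\lambda_j\}^2,\qquad
    \nu(t)^2:=\tau^2+\nu_0(t)^2,\qquad
    \nu_0(t):=\|(I+t\Sigma)^{-1}\beta_*\|_\Sigma,
\end{equation}
with $D(\infty):=p$. We write $\sigma_j^2:=\lambda_j\beta_{*,j}^2$ for the strength of the signal in the $j$th direction. For any $a>0$, replacing $(x,\beta_*,\eta_k,\mu)$ by $(\sqrt a\,x,\beta_*/\sqrt a,\eta_k/a,a\mu)$ divides all budgets by $a$ and leaves all risks unchanged. We use this to normalize budgets in the proofs.

\section{Population trajectories}

We begin by describing the population iterate and its sensitivity to a single sample. Together, they define the quantity through which we compare the two algorithms. Given a schedule, define the polynomials
\[
    \phi(\zeta):=\sum_k\pi_k\prod_{i\le k}(1-\eta_i\zeta)
    \quad\text{and}\quad
    g(\zeta):=\frac{1-\phi(\zeta)}{\zeta}.
\]
Induction on $k$ gives the trajectory formulas (compare~\cite[Proposition~1]{slr})
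\begin{equation}\label{eq:trajectory}
    \bar\beta=g(\Sigma)\Sigma\beta_*=\beta_*-\phi(\Sigma)\beta_*
    \quad\text{and}\quad
    \hat\beta=\frac1nX^Tg(K+\mu I)Y,
\end{equation}
the second of which holds when the safeguard is not used.

On $[0,\lambda_1]$, the function $\phi$ is non-negative, non-increasing and convex, and $1-t\zeta\le\phi(\zeta)\le e^{-t\zeta/2}$. Let $\phi[\zeta,\zeta']:=(\phi(\zeta)-\phi(\zeta'))/(\zeta-\zeta')$, with $\phi[\zeta,\zeta]:=\phi'(\zeta)$. Then, for $\zeta,\zeta'\in[0,\lambda_1]$,
\begin{equation}\label{eq:phi}
    \tfrac13\min\{1,t\zeta\}\le1-\phi(\zeta)\le\min\{1,t\zeta\}
    \quad\text{and}\quad
    \zeta\,|\phi[\zeta,\zeta']|\le1-\phi(\zeta).
\end{equation}
The last inequality holds because convexity gives $|\phi[\zeta,\zeta']|\le|\phi[\zeta,0]|$.

\begin{definition}\label{def:influence}
Let $\Sigma_a:=(1-a)\Sigma+axx^T$ and $m_a:=(1-a)\Sigma\beta_*+axy$. The \emph{influence function} and the \emph{first order risk} of a schedule are
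\[
    \psi(x,y):=\frac{\mathrm{d}}{\mathrm{d}a}\Big|_{a=0}g(\Sigma_a)m_a
    \quad\text{and}\quad
    F:=\mathcal{R}(\bar\beta)+\frac1n\E\|\psi(x,y)\|_\Sigma^2.
\]
\end{definition}

\begin{proposition}[First order risk]\label{prop:F}
We have $\E\psi(x,y)=0$ and $F=B+N+W$, where
\[
    B:=\sum_j\phi(\lambda_j)^2\sigma_j^2,\qquad
    N:=\frac{\tau^2}{n}\sum_j(1-\phi(\lambda_j))^2,\qquad
    W:=\frac1n\sum_{i=1}^p\lambda_i\Var\big(x^{(i)}\,x^Tv_i\big).
\]
Here, $x^{(i)}$ is the $i$th coordinate of $x$, and $v_i\in\mathbb{R}^p$ has $j$th coordinate $\phi[\lambda_i,\lambda_j]\beta_{*,j}$. In particular,
\begin{equation}\label{eq:F-noise}
    F\ge\frac{\tau^2D(t)}{9n}.
\end{equation}
\end{proposition}

\begin{proof}
Since $m_a=\Sigma_a\beta_*+ax\varepsilon$, we have $g(\Sigma_a)m_a=\beta_*-\phi(\Sigma_a)\beta_*+a\,g(\Sigma_a)x\varepsilon$. Hence,
\begin{equation}\label{eq:psi}
    \psi(x,y)=g(\Sigma)x\varepsilon-\mathrm{d}\phi_\Sigma(xx^T-\Sigma)\,\beta_*,
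\end{equation}
where $\mathrm{d}\phi_\Sigma$ is the derivative of the matrix polynomial $\phi$ at $\Sigma$. By checking on monomials, $\mathrm{d}\phi_\Sigma(A)$ has entries $\phi[\lambda_i,\lambda_j]A_{ij}$. The two terms in~\eqref{eq:psi} are centered and uncorrelated by Assumption~\ref{as:noise}, and they contribute $N$ and $W$. Finally,~\eqref{eq:F-noise} follows from~\eqref{eq:phi}.
\end{proof}

\begin{remark}[Gaussian features]
If $x$ is Gaussian, then $W=n^{-1}\sum_{i,j}(1+\one_{i=j})\lambda_i^2\,\phi[\lambda_i,\lambda_j]^2\sigma_j^2$. Thus, the closed forms for $\phi$ in~\cite[Section~2.1]{slr} make $F$ explicit for the usual learning rate schedules.
\end{remark}

\section{Early stopping and population gradient descent}

In this section, we show that the risk of full batch gradient descent is close to $F$ when the weight decay is chosen correctly. Suppose that we intend to stop before the budget exceeds a horizon $H$. The features with $\lambda_j\ll1/H$ are hardly learned by then, but each of them adds about $\lambda_j/n$ to the diagonal of $K$. The weight decay should remove the sum of these contributions.

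\begin{definition}\label{def:calibrated}
For $0<H<\infty$, let $\hat\theta_H$ be the solution of
\begin{equation}\label{eq:theta}
    \hat\theta_H=\frac1n\sum_{i=1}^n\min\Big\{\hat\lambda_i,\ \hat\theta_H+\frac1H\Big\},
    \quad\text{and let}\quad
    \theta_H:=\frac1n\sum_{j=1}^p\min\Big\{\lambda_j,\frac1H\Big\}.
\end{equation}
The weight decay $\mu$ is \emph{calibrated to the horizon $H$} if either $\mu=-\hat\theta_H$, or $\mu$ is deterministic and $H|\mu+\theta_H|\le(D(H)/n)^{3/4}$. It is calibrated to the horizon $\infty$ if $\mu=0$.
\end{definition}

The function $\theta\mapsto\sum_i\min\{\hat\lambda_i-\theta,1/H\}$ is continuous, non-negative at $\hat\lambda_n$, non-positive at $\hat\lambda_1$, and strictly decreasing wherever it is below $n/H$. Hence, $\hat\theta_H$ exists, is unique, and lies in $[\hat\lambda_n,\hat\lambda_1]$. It is a clipped mean of the eigenvalues of $K$, and computing it requires no knowledge of $\Sigma$, $\beta_*$ or $\tau$.

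\begin{theorem}[Calibrated weight decay $\implies$ population gradient descent]\label{thm:equivalence}
There is $c_0\in(0,1)$ such that the following holds. Suppose that $D(H)\le c_0n$ and that $\mu$ is calibrated to the horizon $H$. Then, for every schedule with budget $t\in[1/\lambda_1,H]$,
\begin{equation}\label{eq:equivalence}
    \E\,\Big\|\hat\beta-\bar\beta-\frac1n\sum_{i=1}^n\psi(x_i,y_i)\Big\|_\Sigma^2
    \le C\sqrt{\frac{D(H)}{n}}\cdot\frac{D(t)}{n}\,\nu(t)^2.
\end{equation}
Moreover, $\E\|\psi(x,y)\|_\Sigma^2\le CD(t)\nu(t)^2$.
\end{theorem}

The expected excess risk of $\bar\beta+n^{-1}\sum_i\psi(x_i,y_i)$ is exactly $F$. Hence, the triangle inequality gives the following.

\begin{corollary}[Early stopped risk]\label{cor:risk}
In the setting of Theorem~\ref{thm:equivalence},
\begin{align}
    \Big|\sqrt{R(\hat\beta)}-\sqrt F\Big|&\le C\Big(\frac{D(H)}{n}\Big)^{1/4}\sqrt{\frac{D(t)}{n}}\,\nu(t), \label{eq:risk-sharp}\\
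    R(\hat\beta)&\le C\Big(\|\phi(\Sigma)\beta_*\|_\Sigma^2+\frac{D(t)}{n}\nu(t)^2\Big). \label{eq:risk-rough}
\end{align}
\end{corollary}

\begin{remark}[Why must we stop early?]
Unless $K$ is a multiple of the identity, we have $\hat\theta_H>\hat\lambda_n$. If $K$ is invertible, then the penalized loss is unbounded below on the span of the data, so the method cannot be run to convergence. In floating point arithmetic, one should write $\beta_k=n^{-1}X^T\alpha_k$ and update $\alpha_k$, so that rounding errors outside this span are not amplified.
\end{remark}

\begin{remark}[When is no weight decay needed?]\label{rem:zero}
If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ and $H\lambda_1\ge1$, then $H\theta_H=O(D(H)/n)$. In this case, $\mu=0$ is calibrated once $D(H)/n$ is small, and Theorems~\ref{thm:equivalence} and~\ref{thm:dominance} apply to ordinary gradient descent.
\end{remark}

The proof of Theorem~\ref{thm:equivalence} writes $\hat\beta$ as a contour integral of ridge estimators with complex penalties, and linearizes each of them. To do so, we put $\delta:=(D(H)/n)^{1/4}$ and split the coordinates into the \emph{head} $\{j:H\lambda_j\ge\delta\}$ and the remaining \emph{tail}. We mark the two blocks by the subscripts $+$ and $-$. The head has at most $D(H)/\delta^2=\delta^2n$ coordinates. Define
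\[
    K_\pm:=n^{-1}X_\pm X_\pm^T,\qquad
    S:=n^{-1}Z_+^TZ_+,\qquad
    \theta_-:=n^{-1}\Tr\Sigma_-,\qquad
    \Delta:=K_-+\mu I.
\]
We need two lemmas, whose proofs are given in Appendix~\ref{app:proofs}. Both are stated in the setting of Theorem~\ref{thm:equivalence}, with $c_0$ sufficiently small and the convention $1/\infty=0$.

\begin{lemma}[Typical designs]\label{lem:good}
There is an event $\mathcal{E}$, determined by $X$, such that $\Prob(\mathcal{E}^c)\le Ce^{-\sqrt n}$ and, on $\mathcal{E}$,
\[
    \|S-I\|\le C\delta,\qquad
    \|\Delta\|\le\frac{C\delta}{H},\qquad
    \frac{\|Z_-\Sigma_-\|}{\sqrt n}\le\frac{C\delta}{H},\qquad
    |\mu+\theta_-|\le\frac{C\delta^3}{H}.
\]
\end{lemma}

\begin{lemma}[Atypical designs]\label{lem:bad}
For every event $\mathcal{A}$ determined by $X$, we have $\E[\mathcal{R}(\hat\beta)\one_{\mathcal{A}}]\le C\nu(t)^2\,\Prob(\mathcal{A})^{1/2}$.
\end{lemma}

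\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Rescale so that $t=1$. Then $H\ge1$ and $\lambda_1\ge1$. Write $\nu=\nu(1)$ and $\omega:=\sqrt{D(1)/n}$. Since $1\le D(1)\le D(H)\le H^2D(1)$, we have
\begin{equation}\label{eq:scales}
    n^{-1/2}\le\omega\le\delta^2,\qquad
    \delta^2/H\le\omega,\qquad
    \Tr\Sigma_-^2\le n\omega^2.
\end{equation}
We take $c_0$ small enough that $\|S-I\|\le1/4$ and $\|\Delta\|\le1/4$ on $\mathcal{E}$. On this event, the spectrum of $M:=K+\mu I=K_++\Delta$ lies in $[-\frac14,\frac54\lambda_1+\frac14]\subseteq[-\frac14,\frac32\lambda_1]$, so the safeguard is not used.

\medskip\noindent\emph{Step 1: reduction to complex penalties.}
Let $\mathcal{T}:=\{a+\mathrm{i}b:0\le a\le\frac32\lambda_1,\ |b|\le a/2\}$, and let $\Gamma$ be the positively oriented curve of points at distance one from this triangle. For $0\le\lambda\le\lambda_1$, the disc with center $\lambda$ and radius $\lambda/5$ lies in $\mathcal{T}$. Thus,
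\begin{equation}\label{eq:distance}
    |w-\lambda|\ge1+\lambda/5\qquad\text{for all }w\in\Gamma\text{ and }\lambda\in[0,\lambda_1].
\end{equation}
If $w_0\in\mathcal{T}$ has real part $a$ and $\eta\le1/\lambda_1$, then $|1-\eta w_0|^2\le1-2\eta a+\frac54\eta^2a^2\le1-\eta a/8$. So $|1-\eta w|\le e^{\eta(1-a/16)}$ whenever $|w-w_0|=1$. Taking products, we obtain $|\phi(w)|\le Ce^{-\operatorname{Re}w/32}$ on $\Gamma$. For $a\ge0$, the part of $\Gamma$ with real part at most $a$ has length at most $C(1+a)$. Therefore,
\begin{equation}\label{eq:integral}
    \oint_\Gamma|\phi(w)|\,|\mathrm{d}w|\le C.
\end{equation}

For $w\in\Gamma$, define
\begin{gather*}
    b:=(\Sigma-wI)^{-1}\Sigma\beta_*,\qquad
    \hat b:=n^{-1}X^T(M-wI)^{-1}Y,\qquad
    \rho:=Y-Xb,\\
    \xi_i:=x_i\rho_i+wb,\qquad
    \xi:=\frac1n\sum_{i=1}^n\xi_i,\qquad
    \ell:=(\Sigma-wI)^{-1}\xi.
\end{gather*}
The vectors $\xi_i$ are independent, and they are centered because $\E[x_i\rho_i]=\Sigma(\beta_*-b)=-wb$. By the residue theorem, $g(\zeta)=\frac{1}{2\pi\mathrm{i}}\oint_\Gamma\frac{\phi(w)}{w(\zeta-w)}\,\mathrm{d}w$ for all $\zeta$ inside $\Gamma$. Moreover, for $(x,y)=(x_i,y_i)$, the derivative of $(\Sigma_a-wI)^{-1}m_a$ at $a=0$ is $(\Sigma-wI)^{-1}\xi_i$. Together with~\eqref{eq:trajectory}, this gives
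\begin{equation}\label{eq:contour}
    \frac1n\sum_{i=1}^n\psi(x_i,y_i)=\frac{1}{2\pi\mathrm{i}}\oint_\Gamma\frac{\phi(w)}{w}\,\ell\,\mathrm{d}w
    \quad\text{and, on }\mathcal{E},\quad
    \hat\beta-\bar\beta=\frac{1}{2\pi\mathrm{i}}\oint_\Gamma\frac{\phi(w)}{w}\,(\hat b-b)\,\mathrm{d}w.
\end{equation}

\medskip\noindent\emph{Step 2: the linear term.}
Fix $w\in\Gamma$. By~\eqref{eq:distance},
\begin{equation}\label{eq:nuw}
    \nu_w^2:=\E|\rho_i|^2=\tau^2+\|w(\Sigma-wI)^{-1}\beta_*\|_\Sigma^2\le25|w|^2\nu^2.
\end{equation}
Assumption~\ref{as:features}(a) with $A$ of rank one shows that $z$ is subgaussian. Hence, for any fixed complex matrix $G$, the random variables $\|Gx_i\|^2$ and $\E[|\rho_i|^2\mid x_i]$ have $L^4$ norms at most $C\|G\Sigma^{1/2}\|_F^2$ and $C\nu_w^2$, respectively. By H\"older's inequality,
\begin{equation}\label{eq:moment}
    \big\|\,\E[\|G\xi_i\|^2\mid X]\,\big\|_{L^2}\le C\|G\Sigma^{1/2}\|_F^2\,\nu_w^2.
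\end{equation}
For $G=\Sigma^{1/2}(\Sigma-wI)^{-1}$, we have $\|G\Sigma^{1/2}\|_F^2\le25D(1)$ by~\eqref{eq:distance}. Using this choice, and then the tail block of $\Sigma^{1/2}$, we obtain
\begin{equation}\label{eq:linear}
    \E\|\ell\|_\Sigma^2\le C\omega^2\nu_w^2
    \quad\text{and}\quad
    \E\|\xi_{i,-}\|_\Sigma^2\le Cn\omega^2\nu_w^2.
\end{equation}
The bound on $\E\|\psi\|_\Sigma^2$ in the theorem follows from Minkowski's inequality in~\eqref{eq:contour}, together with~\eqref{eq:integral}, \eqref{eq:nuw} and~\eqref{eq:linear}.

\medskip\noindent\emph{Step 3: a deterministic bound on the remainder.}
We work on $\mathcal{E}$. Let
\[
    d:=\hat b-b,\qquad
    h:=\Sigma_+^{1/2}d_+,\qquad
    r:=-w(M-wI)^{-1}Y,\qquad
    f:=r-\rho,\qquad
    u:=X_-b_-+\frac{\Delta\rho}{w}.
\]
We have $-w\hat b=X^Tr/n$, and hence $K_+r=-wX_+\hat b_+$. Thus, the equation $(M-wI)r=-wY$ reads $r=Y-X_+\hat b_++\Delta r/w$. In terms of $d$ and $f$, these two identities are
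\begin{equation}\label{eq:system}
    -wd=\xi+\frac1nX^Tf
    \quad\text{and}\quad
    f=-Z_+h+u+\frac{\Delta f}{w}.
\end{equation}
Substitute the second identity into the head block of the first, and use $\xi=(\Sigma-wI)\ell$ in both blocks. This yields
\begin{align*}
    \Sigma_+^{1/2}(d_+-\ell_+)&=\Sigma_+(\Sigma_+-wI)^{-1}\Big[(I-S)h+\frac1nZ_+^T\Big(u+\frac{\Delta f}{w}\Big)\Big],\\
    \Sigma_-^{1/2}(d_--\ell_-)&=-\frac1w\Big[\Sigma_-^{3/2}\ell_-+\frac1n\Sigma_-Z_-^Tf\Big].
\end{align*}
We have $\|\Sigma_+(\Sigma_+-wI)^{-1}\|\le5$, $|w|\ge1$, $\|\Sigma_-\|\le\delta$ and $\|Z_+\|^2\le5n/4$. Thus, by Lemma~\ref{lem:good},
\[
    \|d-\ell\|_\Sigma\le C\delta\Big(\|\ell\|_\Sigma+\|h\|+\frac{\|f\|}{\sqrt n}\Big)+\frac{5\|Z_+^Tu\|}{n}.
\]
The second identity in~\eqref{eq:system} gives $\|f\|\le2(\sqrt n\|h\|+\|u\|)$, and we also have $\|h\|\le\|\ell\|_\Sigma+\|d-\ell\|_\Sigma$. If $c_0$ is small enough, then the resulting multiple of $\|d-\ell\|_\Sigma$ can be absorbed into the left-hand side. We conclude that
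\begin{equation}\label{eq:remainder}
    \|d-\ell\|_\Sigma\le C\delta\Big(\|\ell\|_\Sigma+\frac{\|u\|}{\sqrt n}\Big)+\frac{C\|Z_+^Tu\|}{n}.
\end{equation}

\medskip\noindent\emph{Step 4: the weight decay cancels the self-interaction.}
By definition, $wu=X_-\xi_-+\mu\rho$. Separating the contribution of the $i$th sample to the $i$th coordinate, we can write
\[
    wu=u'+u''+(\mu+\theta_-)\rho,
\]
where
\[
    u_i':=\frac1n\sum_{j\ne i}x_{i,-}^T\xi_{j,-}
    \quad\text{and}\quad
    u_i'':=\frac1n\Big[\big(\|x_{i,-}\|^2-\Tr\Sigma_-\big)\rho_i+w\,x_{i,-}^Tb_-\Big].
\]
On $\mathcal{E}$, we have $|\mu+\theta_-|\le C\delta\omega$ by Lemma~\ref{lem:good} and~\eqref{eq:scales}. By Assumption~\ref{as:features}(a), the $L^4$ norm of $\|x_{i,-}\|^2-\Tr\Sigma_-$ is at most $C\|\Sigma_-\|_F$. Also, $\|wb_-\|_\Sigma=\|\Sigma_-(\beta_*-b)_-\|_\Sigma\le\|\Sigma_-\|_F\,\nu_w$. Hence, $\E|u_i''|^2\le C\omega^2\nu_w^2/n$, and since $1/n\le\delta^2$,
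\begin{equation}\label{eq:diagonal}
    \frac1n\E\big[\|u''+(\mu+\theta_-)\rho\|^2\one_{\mathcal{E}}\big]\le C\delta^2\omega^2\nu_w^2.
\end{equation}
For $u'$, independence and~\eqref{eq:linear} give $\E\|u'\|^2/n\le C\omega^2\nu_w^2$. Its projection onto the head is smaller. Indeed,
\[
    \frac1nZ_+^Tu'=\frac1{n^2}\sum_{i\ne j}V_{ij},\qquad\text{where }V_{ij}:=z_{i,+}\,x_{i,-}^T\xi_{j,-}.
\]
Since $\E\xi_j=0$ and $\E[z_{i,+}x_{i,-}^T]=0$, the vector $V_{ij}$ has mean zero given either of its two samples. Thus, $V_{ij}$ and $V_{i'j'}$ are orthogonal in $L^2$ unless $\{i,j\}=\{i',j'\}$. As the head has at most $\delta^2n$ coordinates, subgaussianity gives $\E\|V_{12}\|^2\le C\delta^2n\,\E\|\xi_{2,-}\|_\Sigma^2$. By~\eqref{eq:linear},
\[
    \E\Big\|\frac1nZ_+^Tu'\Big\|^2\le\frac{2}{n^2}\E\|V_{12}\|^2\le C\delta^2\omega^2\nu_w^2.
\]
Inserting these bounds into~\eqref{eq:remainder}, and using $\|Z_+\|^2\le5n/4$ for the terms in~\eqref{eq:diagonal}, we obtain
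\[
    \E\big[\|d-\ell\|_\Sigma^2\one_{\mathcal{E}}\big]\le C\delta^2\omega^2\nu_w^2.
\]

\medskip\noindent\emph{Step 5: conclusion.}
By Minkowski's inequality in~\eqref{eq:contour}, together with~\eqref{eq:integral} and~\eqref{eq:nuw}, the event $\mathcal{E}$ contributes at most $C\delta^2\omega^2\nu^2$ to the left-hand side of~\eqref{eq:equivalence}.

On $\mathcal{E}^c$, we bound three terms separately. Lemma~\ref{lem:bad} controls $\hat\beta-\beta_*$, and $\|\bar\beta-\beta_*\|_\Sigma\le2\nu$ because $e^{-\zeta/2}\le2/(1+\zeta)$. Finally, Jensen's inequality, the Cauchy--Schwarz inequality and~\eqref{eq:moment} give $\E[\|\ell\|_\Sigma^2\one_{\mathcal{E}^c}]\le Cn\nu_w^2\,\Prob(\mathcal{E}^c)^{1/2}$, which we integrate over $\Gamma$ as before. In total, $\mathcal{E}^c$ contributes at most
\[
    Cn\nu^2e^{-\sqrt n/2}\le Cn^{-3/2}\nu^2\le C\delta^2\omega^2\nu^2,
\]
by~\eqref{eq:scales}. This proves~\eqref{eq:equivalence}.
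\end{proof}

\section{Should we use stochastic gradients?}

The previous section shows that full batch gradient descent nearly attains the first order risk $F$. We now show that one-pass SGD can never go below $F$, and compare the two algorithms.

\subsection{The risk of SGD}

\begin{proposition}[Lower bound for SGD]\label{prop:sgd}
For every schedule and every choice of batches, $R(\hat\beta^{\sgd})\ge F$.
\end{proposition}

\begin{proof}
Each batch is independent of the preceding iterate, so $\E\beta_k^{\sgd}=\bar\beta_k$. Hence,
\[
    R(\hat\beta^{\sgd})=\mathcal{R}(\bar\beta)+\E\|\hat\beta^{\sgd}-\bar\beta\|_\Sigma^2.
\]
Define the centered functions
\[
    \psi_k(x,y):=\eta_k\sum_{l\ge k}\pi_l\prod_{j=k+1}^{l}(I-\eta_j\Sigma)\,\Big[x(y-x^T\bar\beta_{k-1})-\Sigma(\beta_*-\bar\beta_{k-1})\Big].
\]
The vector $g(\Sigma_a)m_a$ is the output of the iteration $\beta\mapsto\beta-\eta_k(\Sigma_a\beta-m_a)$. Differentiating this iteration at $a=0$ shows that $\psi=\sum_k\psi_k$. On the other hand, taking conditional expectations in~\eqref{eq:sgd} shows that
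\[
    \E[\hat\beta^{\sgd}-\bar\beta\mid x_i,y_i]=\frac{\psi_k(x_i,y_i)}{n_k}\qquad\text{for }i\in\mathcal{B}_k.
\]
These are the projections of $\hat\beta^{\sgd}-\bar\beta$ onto the spaces of centered functions of one sample, which are mutually orthogonal. By Bessel's inequality, the Cauchy--Schwarz inequality and $\sum_kn_k\le n$,
\[
    \E\|\hat\beta^{\sgd}-\bar\beta\|_\Sigma^2\ge\sum_k\frac{\E\|\psi_k\|_\Sigma^2}{n_k}\ge\frac1n\E\Big\|\sum_k\psi_k\Big\|_\Sigma^2. \qedhere
\]
\end{proof}

When the noise is small, the bound~\eqref{eq:F-noise} is too weak to absorb the error in~\eqref{eq:risk-sharp}. The next lemma supplies what is missing. It says that learning the strong directions leaves errors in the directions that the schedule has not yet learned.

\begin{lemma}[Sampling error without noise]\label{lem:noiseless}
Given a schedule and $\gamma\in(0,1)$, let $Q:=\sum_{i:\,\phi(\lambda_i)\ge\gamma}\lambda_i^2$. Then, for every $s>0$,
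\[
    \min\Big\{1,\frac{s^2Q}{n}\Big\}\,\nu_0(s)^2\le\frac{C}{\gamma^2}\Big(1+\frac1{n\gamma^2}\Big)F.
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{as:features}(b), any two marginals of $z$ along unit vectors both exceed $1/(4\kappa)$ in absolute value with probability at least $1/2$. Hence, $\E[(x^{(i)}x^Tv_i)^2]\ge c\lambda_i\|v_i\|_\Sigma^2$. The mean of $x^{(i)}x^Tv_i$ is $\lambda_i\phi'(\lambda_i)\beta_{*,i}$, and $|\lambda_i\phi'(\lambda_i)|\le1$ by~\eqref{eq:phi}. Therefore,
\[
    \lambda_i\Var\big(x^{(i)}x^Tv_i\big)\ge c\lambda_i^2\sum_j\phi[\lambda_i,\lambda_j]^2\sigma_j^2-\sigma_i^2.
\]
Let $\mathcal{I}:=\{i:\phi(\lambda_i)\ge\gamma\}$ and $\mathcal{J}:=\{j:\phi(\lambda_j)\le\gamma/2\}$. If $i\in\mathcal{I}$ and $j\in\mathcal{J}$, then $\lambda_i<\lambda_j$ and $|\phi[\lambda_i,\lambda_j]|\ge\gamma/(2\lambda_j)$. Summing over $i\in\mathcal{I}$ and using the definition of $B$, we get
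\[
    W\ge c\gamma^2\,\frac Qn\sum_{j\in\mathcal{J}}\frac{\sigma_j^2}{\lambda_j^2}-\frac{B}{n\gamma^2}
    \quad\text{and}\quad
    \sum_{j\notin\mathcal{J}}\sigma_j^2\le\frac{4B}{\gamma^2}.
\]
The claim follows, since $\nu_0(s)^2\le s^{-2}\sum_{j\in\mathcal{J}}\sigma_j^2/\lambda_j^2+\sum_{j\notin\mathcal{J}}\sigma_j^2$.
\end{proof}

\subsection{Full batch gradient descent dominates SGD}

To \emph{extend} a schedule to a budget $t'\ge t$ means to insert, at its beginning, any steps of size at most $1/\lambda_1$ with total length $t'-t$. Without averaging, this gives the same polynomial $\phi$ as training for longer.

\begin{theorem}[Dominance with leading constant one]\label{thm:dominance}
There is $c_1>0$ such that the following holds. Consider SGD with any batches and any schedule whose budget satisfies $t\ge1/\lambda_1$ and $D:=D(t)\le c_1n$.
\begin{enumerate}
    \item[(a)] If $\tau>0$, then gradient descent with the same schedule, and with weight decay calibrated to the horizon $t$, satisfies
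    \[
        R(\hhat\beta)\le\Big(1+C\Big(\frac Dn\Big)^{1/4}\frac{\nu(t)}{\tau}\Big)^2R(\hat\beta^{\sgd}).
    \]
    \item[(b)] There is $t'\in[t,\infty]$, depending only on $\Sigma$, $n$ and the schedule, with the following property. Gradient descent with the schedule extended to the budget $t'$, and with weight decay calibrated to the horizon $t'$, satisfies
    \[
        R(\hat\beta)\le\Big(1+C\Big(\frac Dn\Big)^{1/10}\Big)R(\hat\beta^{\sgd})\qquad\text{for all }\beta_*\text{ and all }\tau\ge0.
    \]
    If $t'=\infty$, then the left-hand side denotes the limit superior as the budget tends to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_1=\min\{c_0/5,2^{-10}\}$. Part (a) follows from~\eqref{eq:risk-sharp}, \eqref{eq:F-noise} and Proposition~\ref{prop:sgd}.

For part (b), let $\gamma:=(D/n)^{1/10}$, so that $\gamma\le1/2$ and $n\gamma^2\ge1$. With $Q$ as in Lemma~\ref{lem:noiseless}, set
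\[
    t':=\max\Big\{t,\sqrt{\gamma D/Q}\Big\}.
\]
Suppose first that $Q>0$. We use $B'$, $N'$, $W'$ and $F'$ for the quantities of the extended schedule, and claim that
\begin{equation}\label{eq:extension}
    D(t')\le5D\quad\text{and}\quad F'\le(1+C\gamma)F.
\end{equation}
This is clear if $t'=t$. Otherwise, $t'^2Q\le\gamma D$, and the extended schedule has the polynomial $\chi\phi$, where $\chi$ corresponds to the inserted steps. Since $0\le\chi\le1$ on $[0,\lambda_1]$, we have $B'\le B$. Let $q$ be the number of indices $j$ with $\phi(\lambda_j)<\gamma$. By~\eqref{eq:phi},
\[
    (1-\gamma)^2q\le\sum_j(1-\phi(\lambda_j))^2\le D\le9\sum_j(1-\phi(\lambda_j))^2.
\]
Hence, $D(t')\le q+t'^2Q\le q+\gamma D\le5D$, and $N'\le\tau^2(q+\gamma D)/n\le(1+C\gamma)N$.

To bound $W'$, we apply the product rule to the second term of~\eqref{eq:psi}. With $A=xx^T-\Sigma$,
\[
    \mathrm{d}(\chi\phi)_\Sigma(A)\,\beta_*=\chi(\Sigma)\,\mathrm{d}\phi_\Sigma(A)\,\beta_*+\mathrm{d}\chi_\Sigma(A)\,\phi(\Sigma)\beta_*.
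\]
The first term has expected squared $\Sigma$-norm at most $nW$. By subgaussianity and~\eqref{eq:phi} applied to $\chi$, the second has expected squared $\Sigma$-norm at most
\[
    C\sum_{i,j}\lambda_i^2\,\chi[\lambda_i,\lambda_j]^2\phi(\lambda_j)^2\sigma_j^2\le CD(t')B.
\]
Thus, $\sqrt{W'}\le\sqrt W+C\gamma^5\sqrt B$, and~\eqref{eq:extension} follows.

Next, $t'^2Q\ge\gamma D$, so Lemma~\ref{lem:noiseless} with $s=t'$ and~\eqref{eq:F-noise} give $(D/n)\,\nu(t')^2\le C\gamma^{-3}F$. Applying~\eqref{eq:risk-sharp} to the extended schedule, and using $(D/n)^{1/4}=\gamma^{5/2}$, we obtain
\[
    \sqrt{R(\hat\beta)}\le\sqrt{F'}+C\gamma^{5/2}\gamma^{-3/2}\sqrt F\le(1+C\gamma)\sqrt F.
\]
If $Q=0$, then $t'=\infty$, and the proof of~\eqref{eq:extension} applies to every finite extension. Since $\nu_0(s)\to0$ as $s\to\infty$, the same bound holds for the limit superior. In both cases, Proposition~\ref{prop:sgd} completes the proof.
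\end{proof}

\begin{remark}[Scope of the condition on $D$]
By~\eqref{eq:F-noise} and Proposition~\ref{prop:sgd}, we have $D/n\le9R(\hat\beta^{\sgd})/\tau^2$ when $\tau>0$. Thus, the factor in part (b) tends to one along any sequence of problems on which the excess risk of SGD is $o(\tau^2)$. If the signal-to-noise ratio is also bounded, then part (a) shows that the schedule does not need to be changed.
\end{remark}

Theorem~\ref{thm:dominance} uses a different run for each SGD schedule. If we allow a constant factor, then one run suffices and the condition on $D$ can be dropped. Let
\[
    H_n:=\sup\{s>0:D(s)\le c_0n\}\in(0,\infty].
\]
We call~\eqref{eq:gd} the \emph{reference run} if it has a constant step size $\eta\le1/\lambda_1$ and a weight decay calibrated to the horizon $H_n$. For every finite $s\le H_n$, this run has an iterate $\beta_k$ such that
\begin{equation}\label{eq:reference}
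    R(\beta_k)\le C\Big(\|e^{-s\Sigma/2}\beta_*\|_\Sigma^2+\frac{D(s)}{n}\nu(s)^2\Big)\le C\nu(s)^2.
\end{equation}
Indeed, if $s\lambda_1\le2$, then we take $k=0$. Otherwise, we take $k=\lfloor s/\eta\rfloor$, so that $1/\lambda_1\le s/2\le k\eta\le s$, and apply~\eqref{eq:risk-rough} with $\nu(k\eta)\le2\nu(s)$.

\begin{theorem}[One run dominates all stable schedules]\label{thm:onerun}
Consider SGD with any batches and any schedule such that $\max_k\eta_k\le1/(2\lambda_1)$ and $t\Tr\Sigma\le n$. Then, for all $\beta_*$ and all $\tau\ge0$, the reference run satisfies
\[
    \inf_{k\ge0}R(\beta_k)\le C\,R(\hat\beta^{\sgd}).
\]
\end{theorem}

For batches of size one, both conditions follow from the usual stability requirement $\eta_k\le1/(2\Tr\Sigma)$. In particular, they cover the version of SGD studied in~\cite{wu}.

\begin{proof}
Let $\phi$, $F$ and $D=D(t)$ refer to the SGD schedule. By Proposition~\ref{prop:sgd}, it suffices to bound~\eqref{eq:reference} by $CF$. Since $1-a\ge e^{-2a}$ on $[0,1/2]$, we have $\phi(\lambda_j)\ge e^{-2t\lambda_j}$. We use Lemma~\ref{lem:noiseless} with the constant $\gamma=e^{-64/c_0}$, so that the sum defining $Q$ includes every index with $t\lambda_i\le32/c_0$.

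Suppose that $D\le c_0n/16$ and $Q>0$, and take $s=\max\{4t,\sqrt{D/Q}\}$. If $s=4t$, then $D(s)\le16D$. Otherwise, $D(s)\le|\{j:t\lambda_j>1\}|+s^2Q\le2D$. In both cases, $s\le H_n$. Moreover, $e^{-s\lambda_j/2}\le\phi(\lambda_j)$ and $s^2Q\ge D$. Hence, Lemma~\ref{lem:noiseless} and~\eqref{eq:F-noise} show that the middle expression in~\eqref{eq:reference} is at most $CF$. If instead $D\le c_0n/16$ and $Q=0$, then $D=p$ and $H_n=\infty$, and we let $s\to\infty$.

Suppose now that $D>c_0n/16$. Since $t\Tr\Sigma\le n$, at most $c_0n/32$ indices satisfy $t\lambda_j>32/c_0$. Therefore, $t^2Q\ge c_0n/32$, and Lemma~\ref{lem:noiseless} and~\eqref{eq:F-noise} give $\nu(t)^2\le CF$. Take $s=c_0t$. Then $D(s)\le s\Tr\Sigma\le c_0n$ and $\nu(s)\le\nu(t)/c_0$, so the right-hand side of~\eqref{eq:reference} is at most $CF$.
\end{proof}

\begin{remark}[The gain can be polynomial]
Consider the following variant of the examples in~\cite{wu, zhao}. Let $x$ be Gaussian with $\Sigma=\operatorname{diag}(1,n^{-2}I_{n^4})$, and let $\beta_*=e_1$ and $\tau=1$. Then~\eqref{eq:reference} with $s=\log n$ gives a risk of $O(\log^2n/n)$. SGD under the conditions of Theorem~\ref{thm:onerun} has $t\le1/n$, so its risk is at least $(1-1/n)^2$.

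Ridge regression with a non-negative penalty, principal component regression, and small step gradient descent with $\mu\ge0$ also fail. Each has conditional mean $G\beta_*$ given $X$, where $0\preceq G\preceq P$ and $P$ is the projection onto the span of the data. By Lemma~\ref{lem:gram}, with high probability $\hat\lambda_n\ge n/2$ and $e_1^TPe_1\le\|Xe_1\|^2/(n\hat\lambda_n)=O(1/n)$. Hence, all of these methods have risk at least $1-o(1)$.
\end{remark}

\begin{remark}[Other algorithms]
The family~\eqref{eq:gd} with $\mu\in\mathbb{R}$ contains ordinary gradient descent, and its limits include ridge regression with positive and admissible negative penalties. SGD that samples the training set with replacement has ordinary gradient descent as its conditional mean, so it is no better by Jensen's inequality~\cite{zou-multipass}. Theorems~\ref{thm:dominance} and~\ref{thm:onerun} add one-pass SGD to the algorithms that this family matches.
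\end{remark}

\section{Optimality without noise}

Every method that starts at zero and forms linear combinations of iterates and sample gradients returns a vector in the span of the data. This includes SGD with any number of passes, momentum, and conjugate gradients. We now compare the reference run with the best vector in such a span, chosen with full knowledge of $\Sigma$ and $\beta_*$.

\begin{theorem}[Comparison with the best vector in the span]\label{thm:span}
There is $c_2>0$ such that, with $m=\lfloor c_2n\rfloor$, the reference run satisfies
\[
    \inf_{k\ge0}R(\beta_k)\le C\Big(\tau^2+\E\min_{\beta\in\Span(x_1,\dots,x_m)}\mathcal{R}(\beta)\Big)
\]
for every $\Sigma$, every $\beta_*$ and every $\tau\ge0$.
\end{theorem}

The proof uses the following lower bound. Precise versions of it are known for random projections of matrices with large stable rank~\cite{derezinski}. We give a short proof of the form that we need.

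\begin{lemma}[Distance to the span]\label{lem:span}
There is $C_1\ge1$ such that if $D(s)\ge C_1m$, then
\[
    \E\min_{\beta\in\Span(x_1,\dots,x_m)}\mathcal{R}(\beta)\ge\frac{\nu_0(s)^2}{20}.
\]
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and $\beta_*\ne0$, and rescale so that $s=1$. In this proof, $X$ and $Z$ have $m$ rows. Let $v:=\Sigma^{1/2}\beta_*$. For $\beta=X^T\alpha$, we have $\mathcal{R}(\beta)=\|e\|^2$, where $e:=v-\Sigma Z^T\alpha$.

Let $P$ be the projection onto $v^\perp$, and obtain $A$ from $\Sigma P\Sigma$ by replacing every eigenvalue larger than one by one. Since $\Sigma^2-\Sigma P\Sigma$ is positive semidefinite of rank one, interlacing gives $D(1)-1\le\Tr A\le D(1)$. By Lemma~\ref{lem:gram}, with probability at least $1-2e^{-2}$,
\[
    \lambda_{\min}(ZAZ^T)\ge D(1)-1-C\big(\sqrt{mD(1)}+m\big)\ge m,
\]
provided that $C_1$ is large enough. On this event, $\|e\|^2\ge\|Pe\|^2\ge\alpha^TZAZ^T\alpha\ge m\|\alpha\|^2$ for every $\alpha$.

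Next, let $u:=(I+\Sigma^2)^{-1}v$ and $q:=u^Tv$. Then $q=\|u\|^2+\|\Sigma u\|^2$ and $q\ge\nu_0(1)^2$. By Markov's inequality, $\|Z\Sigma u\|^2\le4mq$ with probability at least $3/4$. Both events hold with probability at least $0.47$, and then, for every $\alpha$,
\[
    q=u^Te+\alpha^TZ\Sigma u\le\sqrt q\,\|e\|+2\sqrt{mq}\,\|\alpha\|\le3\sqrt q\,\|e\|.
\]
Thus, the minimum is at least $q/9$ with probability at least $0.47$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Take $c_2=c_0/C_1$. If $H_n=\infty$, then we let $s\to\infty$ in~\eqref{eq:reference}. Otherwise, $D(H_n)=c_0n\ge C_1m$ by continuity, and we combine~\eqref{eq:reference} with Lemma~\ref{lem:span} at $s=H_n$.
\end{proof}

Note that the stopping time in this proof does not depend on $\beta_*$. Without noise, it suffices to train until the effective dimension reaches a fixed fraction of the sample size.

\begin{remark}[The range of Theorem~\ref{thm:equivalence}]\label{rem:range}
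Suppose that $D(t)\ge C_1n$, and apply Lemma~\ref{lem:span} with $\bar\beta$ in place of $\beta_*$. Then the expected squared $\Sigma$-distance from $\bar\beta$ to the span of the data is at least $\|(I+t\Sigma)^{-1}\bar\beta\|_\Sigma^2/20$. This is a constant fraction of $\|\beta_*\|_\Sigma^2$ when the signal lies on eigenvalues of order $1/t$. Hence, up to constants, no method that stays in the span can follow population gradient descent over a longer range in general.
\end{remark}

\section{Future work and conclusions}

We have shown that one negative weight decay makes full batch gradient descent follow the population trajectory, with a first order error no larger than that of one-pass SGD. For least squares with concentrated features, the advantage of SGD found in~\cite{wu} can therefore be obtained by changing a single hyperparameter, provided that training is stopped early.

Several questions remain. We do not claim that the exponents $1/4$ and $1/10$ in Theorem~\ref{thm:dominance} are optimal. When $D$ is proportional to $n$, we obtain only a constant factor, and we do not know whether a fixed weight decay can attain the constant one.

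Our results also rely on the concentration of quadratic forms, which makes the weak features of all samples have nearly the same norm. If these norms vary substantially, then a separate correction for each sample may be needed. We have not treated covariate shift, which the framework of~\cite{slr} allows.

Finally, the weight decay is computed from the data, but the horizon and the stopping time in our theorems depend on $\Sigma$. It would be useful to choose them from the training data alone while keeping the leading constant. It would also be interesting to extend the comparison for noisy problems to SGD with momentum or with several reshuffled passes.

\appendix

\section{Deferred proofs}\label{app:proofs}

In this section, we prove Lemmas~\ref{lem:good} and~\ref{lem:bad}. We use two published bounds for the sample second moment matrix $S$ of $n$ independent copies of an isotropic vector in $\mathbb{R}^q$. If the vector is centered and subgaussian, then~\cite[Theorem~4.6.1]{vershynin} gives
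\begin{equation}\label{eq:cov}
    \Prob\Big(\|S-I\|>C\sqrt{\frac{q+s}{n}}+C\,\frac{q+s}{n}\Big)\le2e^{-s}\qquad\text{for all }s\ge0.
\end{equation}
If the vector satisfies Assumption~\ref{as:features}(b) and $n\ge6q$, then~\cite[Theorem~4]{mourtada} gives
\begin{equation}\label{eq:lowertail}
    \Prob\big(\lambda_{\min}(S)\le a\big)\le(Ca)^{n/6}\qquad\text{for all }a\in(0,1).
\end{equation}
We also need the following standard consequence of Assumption~\ref{as:features}(a).

\begin{lemma}[Concentration of Gram matrices]\label{lem:gram}
Let the rows of $Z\in\mathbb{R}^{m\times p}$ be independent copies of $z$, let $A$ be symmetric, and let $s\ge1$. With probability at least $1-2e^{-sm}$,
\[
    \|ZAZ^T-(\Tr A)I\|\le C\big(\sqrt{sm}\,\|A\|_F+sm\|A\|\big).
\]
\end{lemma}

\begin{proof}
For a fixed unit vector $u\in\mathbb{R}^m$, write
\[
    u^TZAZ^Tu-\Tr A=\sum_iu_i^2(z_i^TAz_i-\Tr A)+\sum_{i\ne j}u_iu_jz_i^TAz_j.
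\]
We claim that each of the two sums has moment generating function at most $\exp(Cr^2\|A\|_F^2)$ for $|r|\le c/\|A\|$. For the first sum, this follows from Assumption~\ref{as:features}(a) and independence.

The second sum is the average of $4a^TAa'$ over all subsets $\mathcal{I}\subseteq\{1,\dots,m\}$, where $a=\sum_{i\in\mathcal{I}}u_iz_i$ and $a'=\sum_{i\notin\mathcal{I}}u_iz_i$. Since $z$ is centered and subgaussian, $\E e^{v^Ta}\le e^{C\|v\|^2}$ for all $v$, and the same holds for the independent vector $a'$. With an independent standard Gaussian vector $G$,
\[
    \E e^{4ra^TAa'}\le\E e^{Cr^2\|Aa\|^2}=\E e^{\sqrt{2C}\,rG^TAa}\le\E e^{C'r^2\|AG\|^2}\le e^{2C'r^2\|A\|_F^2},
\]
provided that $C'r^2\|A\|^2\le1/4$. Jensen's inequality now proves the claim.

By the Cauchy--Schwarz and Chernoff inequalities, $|u^TZAZ^Tu-\Tr A|$ satisfies the stated bound with probability at least $1-2e^{-4sm}$. A union bound over a $1/4$-net of the unit sphere with at most $9^m$ points completes the proof.
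\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

\begin{proof}
Since $H\lambda_1\ge1$, we have $D:=D(H)\ge1$, and so $\delta^2n\ge\sqrt n$. The bound on $\|S-I\|$ follows from~\eqref{eq:cov} with $s=\delta^2n$. If $H=\infty$, then the tail is empty and $\mu=0$, and there is nothing more to prove. Otherwise, we rescale so that $H=1$.

For $a\in\{\delta,1\}$, let $A_a$ be obtained from $\Sigma$ by setting all entries that are at least $a$ to zero, and put
\[
    \vartheta_a:=n^{-1}\Tr A_a
    \quad\text{and}\quad
    \Delta_a:=n^{-1}ZA_aZ^T-\vartheta_aI.
\]
Thus, $\theta_-=\vartheta_\delta$ and $\Delta=\Delta_\delta+(\mu+\vartheta_\delta)I$. We have $\|A_a\|\le a$ and $\|A_a\|_F^2\le D=\delta^4n$. Applying Lemma~\ref{lem:gram} to $A_a$ and $A_a^2$ shows that, for every $s\ge1$,
\begin{equation}\label{eq:tails}
    \|\Delta_a\|\le Csa
    \quad\text{and}\quad
    n^{-1}\|ZA_a\|^2\le Csa^2
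    \qquad\text{with probability at least }1-4e^{-sn}.
\end{equation}
Moreover, $\Tr\Delta_a=n^{-1}\sum_i(z_i^TA_az_i-\Tr A_a)$. Chernoff's inequality with $r=\pm1/(\kappa\sqrt D)$ gives $|\Tr\Delta_a|\le2\kappa\sqrt D\le2\kappa\delta^4n$ with probability at least $1-2e^{-n}$.

Let $\mathcal{E}$ be the event on which the bound on $\|S-I\|$ holds, together with these trace bounds and~\eqref{eq:tails} for $s=1$ and both values of $a$. It remains to show that $|\mu+\vartheta_\delta|\le C\delta^3$ on $\mathcal{E}$.

Let $q\le D$ be the number of indices with $\lambda_j\ge1$. Then
\begin{equation}\label{eq:thetas}
    0\le\vartheta_1-\vartheta_\delta\le\frac{D}{\delta n}=\delta^3
    \quad\text{and}\quad
    0\le\theta_H-\vartheta_1=\frac qn\le\delta^4.
\end{equation}
This settles the case of a deterministic $\mu$.

Now let $\mu=-\hat\theta_H$, and let $e_1\ge\dots\ge e_n$ be the eigenvalues of $\Delta_1$. The matrix $K-\Delta_1-\vartheta_1I$ is positive semidefinite of rank at most $q$, so $\hat\lambda_{i+q}\le e_i+\vartheta_1$. Therefore,
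\begin{equation}\label{eq:interlace}
    0=\sum_{i=1}^n\min\{\hat\lambda_i-\hat\theta_H,1\}\le q+\sum_{i=1}^{n-q}e_i-(n-q)(\hat\theta_H-\vartheta_1).
\end{equation}
Since $\sum_{i\le n-q}e_i\le\Tr\Delta_1+q\|\Delta_1\|$ and $q\le n/2$, we get $\hat\theta_H\le\vartheta_1+C\delta^4\le\vartheta_\delta+C\delta^3$ on $\mathcal{E}$.

For the lower bound, let $\bar\theta:=n^{-1}\Tr K_-=\vartheta_\delta+n^{-1}\Tr\Delta_\delta$. On $\mathcal{E}$, every eigenvalue of $K_-$ is within $2\|\Delta_\delta\|\le1$ of $\bar\theta$. As $K\succeq K_-$, this gives $\sum_i\min\{\hat\lambda_i-\bar\theta,1\}\ge\Tr K_--n\bar\theta=0$. Hence, $\hat\theta_H\ge\bar\theta\ge\vartheta_\delta-C\delta^4$.
\end{proof}

We record one more consequence, which holds for every design. Inequality~\eqref{eq:interlace} gives $\hat\theta_H\le\vartheta_1+1+\|\Delta_1\|$, and we also have $\hat\theta_H\ge\hat\lambda_n\ge\vartheta_1-\|\Delta_1\|$. Using~\eqref{eq:thetas} for a deterministic $\mu$ and undoing the rescaling, we see that every calibrated weight decay satisfies
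\begin{equation}\label{eq:crude}
    |\mu+\vartheta_1|\le1/H+\|\Delta_1\|.
\end{equation}
Here, $\vartheta_1$ and $\Delta_1$ are formed from the coordinates with $H\lambda_j<1$.

\subsection{Proof of Lemma~\ref{lem:bad}}

\begin{proof}
Rescale so that $t=1$, so that $H\ge1$, and write $\nu=\nu(1)$. In this proof, the head is $\{j:H\lambda_j\ge1\}$, and the subscripts $\pm$ and the matrices $S$ and $\Delta$ refer to this splitting. The head has at most $c_0n\le n/6$ coordinates, so $S$ is almost surely invertible by~\eqref{eq:lowertail}. By~\eqref{eq:crude},
\[
    \|\Delta\|\le U:=1+2\|\Delta_1\|,\qquad\text{and hence}\qquad M:=K_++\Delta\succeq-UI.
\]

Let $\hat\phi$ and $\hat g$ be the polynomials of the steps that are actually executed, after the safeguard. Then $\hat\beta=n^{-1}X^T\alpha$ with $\alpha:=\hat g(M)Y$. Let $\zeta$ be an eigenvalue of $M$ and let $\eta$ be an executed step. If $\zeta\ge0$, then $\eta\zeta\le3/2$ and $|1-\eta\zeta|\le e^{-\eta\zeta/3}$. If $\zeta<0$, then $|1-\eta\zeta|\le e^{\eta U}$. Thus, $|\hat\phi(\zeta)|$ is at most $e^{-\zeta/6}$ in the first case and $e^U$ in the second. The identity
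\[
    \frac{1-\prod_{i\le k}(1-\eta_i\zeta)}{\zeta}=\sum_{i\le k}\eta_i\prod_{j<i}(1-\eta_j\zeta)
\]
shows that $|\hat g(\zeta)|\le e^U$. Together with $\zeta\hat g(\zeta)=1-\hat\phi(\zeta)$, these bounds give
\begin{equation}\label{eq:filter}
    (1+|\zeta|)\big(|\hat\phi(\zeta)|+|\hat g(\zeta)|\big)\le Ce^{2U}.
\end{equation}

Let $\beta^\circ$ be the projection of $\beta_*$ onto the coordinates with $\lambda_j\ge1$, all of which lie in the head. Then $\|\beta_*-\beta^\circ\|_\Sigma\le2\nu$ and $\|\Sigma^{-1/2}\beta^\circ\|\le2\nu$. Define
\[
    a:=Z_+S^{-1}\Sigma_+^{-1/2}\beta^\circ_+
    \quad\text{and}\quad
    \tilde\varepsilon:=Y-X\beta^\circ.
\]
We have $n^{-1}X_+^Ta=\beta^\circ_+$ and $\|a\|\le2\sqrt n\,\|S^{-1}\|^{1/2}\nu$. Moreover, $Y=K_+a+\tilde\varepsilon=Ma+\tilde\varepsilon-\Delta a$, and so
\[
    e:=\alpha-a=-\hat\phi(M)a+\hat g(M)(\tilde\varepsilon-\Delta a).
\]
By~\eqref{eq:filter} and $K_+=M-\Delta$,
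\[
    \|e\|+\|K_+e\|\le Ce^{4U}\big(\|a\|+\|\tilde\varepsilon\|\big).
\]
For the head, $X_+(\hat\beta_+-\beta^\circ_+)=K_+e$, so that $\|\hat\beta_+-\beta^\circ_+\|_\Sigma\le\|S^{-1}\|^{1/2}\|K_+e\|/\sqrt n$. For the tail, $\|\hat\beta_-\|_\Sigma\le\|Z_-\Sigma_-\|\,\|\alpha\|/n$. Combining these bounds,
\[
    \|\hat\beta-\beta_*\|_\Sigma\le\Theta\Big(\nu+\frac{\|\tilde\varepsilon\|}{\sqrt n}\Big),
    \qquad\text{where }
    \Theta:=Ce^{4U}\big(1+\|S^{-1}\|\big)\Big(1+\frac{\|Z_-\Sigma_-\|}{\sqrt n}\Big).
\]

The variable $\Theta$ is determined by $X$. Since $n\ge1/c_0$, we can choose $c_0$ small enough that each of its three random factors has $24$th moment at most $C$, by~\eqref{eq:tails} and~\eqref{eq:lowertail}. Hence, $\E\Theta^8\le C$. By subgaussianity,
\[
    \Xi:=\nu^2+n^{-1}\E[\|\tilde\varepsilon\|^2\mid X]=\nu^2+\tau^2+n^{-1}\|X(\beta_*-\beta^\circ)\|^2
\]
has $L^4$ norm at most $C\nu^2$. Taking the expectation over the noise first, and then applying H\"older's inequality, we conclude that
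\[
    \E[\mathcal{R}(\hat\beta)\one_{\mathcal{A}}]\le2\,\E[\Theta^2\,\Xi\,\one_{\mathcal{A}}]\le2\|\Theta^2\|_{L^4}\|\Xi\|_{L^4}\,\Prob(\mathcal{A})^{1/2}\le C\nu^2\,\Prob(\mathcal{A})^{1/2}. \qedhere
\]
\end{proof}

\end{document}
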